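\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tb}{\bar{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{\mathbf{diag}}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\Rank}{\mathbf{Rank}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Last Iterate of Augmented Lagrangian Sketching:\\ Tight Dependence on the Sketch Size at a Fixed Penalty}
\author{Claude}
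\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Augmented Lagrangian Sketching} (ALS) solves a consistent linear system while passing a multiplier $z\in\R^p$ from each random sketch to the next. For a fixed penalty and i.i.d.\ sketches, Morshed proved that the Ces\`aro average of the iterates has expected sketched loss $\mathcal{O}(1/k)$, with no condition number. We determine the cost of dropping the average. In the same setting, the worst-case expected loss of the $k$th iterate, relative to the initial squared error, has exact order $\min\{p,\sqrt{k}\}/k$. The hard instances, which depend on $k$, are instances of \textit{Augmented Block Kaczmarz}. More precisely, $p$ can be replaced by one plus an effective rank of the mean primal--dual coupling, and the excess over $1/k$ fades exponentially in $\omega k$, where $\omega$ is the dual spectral constant of the method. These refinements are also tight, up to absolute constants in front and in the exponent, for every prescribed bound on the singular values of the coupling and every prescribed lower bound on $\omega$ in $[0,1/4]$. It follows that the last iterate of \textit{Augmented Kaczmarz} converges at the rate $\mathcal{O}(1/k)$, and that shuffling the rows inside each sampled block restores this rate for every block size. The upper bound rests on an elementary inequality that controls the last iterate by the approximate dimension of the mean trajectory.
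\end{abstract}

\section{Introduction}
Let $Ax=b$ be a consistent linear system with $A\in\R^{m\times n}$, and let $B$ be symmetric positive definite. We study a randomized method for computing
\begin{align}
x^*=\argmin_{x\in\R^n}\|x-x_0\|_B^2\quad\textbf{subject to}\quad Ax=b.
\end{align}
The \textit{Sketch \& Project} (SP) method \cite{GR} draws a random matrix $S\in\R^{m\times p}$ at each step and projects onto the solutions of $S^\top Ax=S^\top b$. Morshed \cite{ALS} replaced this projection by one step of the method of multipliers. The resulting \textit{Augmented Lagrangian Sketching} (ALS) method has an unusual feature: the multiplier $z_k\in\R^p$ computed for one sketch is handed to the next, unrelated, sketch.

For a fixed penalty $\rho$ and i.i.d.\ sketches, \cite[Section 3]{ALS} gives two guarantees for the sketched loss $f$ in terms of the initial squared primal--dual error $\V_0$ (both are defined in Section~\ref{sec:method}):
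\begin{align}
\label{eq:known}
\E[f(x_k,z_k,\rho)]\le\frac{\eta}{2}(1-\mu)^k\,\V_0,\qquad
\E[f(\bar x_k,\bar z_k,\rho)]\le\frac{\V_0}{k}.
\end{align}
The first holds under an exactness assumption, involves spectral constants $0<\mu\le\eta\le 1$, and gives little decay before $k\approx1/\mu$. The second is free of conditioning, but concerns the Ces\`aro averages $\bar x_k,\bar z_k$, whereas the algorithm returns its last iterate. We ask how much of the second guarantee survives for the last iterate. The answer depends on the size of the multiplier:
\begin{align}
\label{eq:main}
\sup_{\text{instances with sketch size }p}\ \frac{\E[f(x_k,z_k,\rho)]}{\V_0}\ \asymp\ \frac{\min\{p,\sqrt k\}}{k}\qquad(p,k\ge1).
\end{align}

\subsection{Related Works}
The SP framework \cite{GR,RT} contains the randomized Kaczmarz method of Strohmer and Vershynin \cite{SV}. Its augmented variants were introduced in \cite{RAK,ALS}. Each ALS step is a step of Rockafellar's proximal method of multipliers \cite{Rock}, applied to a sketched constraint.

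\paragraph{Last-Iterate Rates.}
For randomized Kaczmarz, the condition-free rate of the last iterate was improved from $k^{-1/4}$ by Evron et al.\ \cite{Evron} to $k^{-1/2}$ by Attia et al.\ \cite{Attia}, and to $k^{-3/4}$ by Derezi\'nski and Dong \cite{DD1}. The optimal rate $\mathcal{O}(1/k)$ for randomized Kaczmarz and for stochastic gradient descent on noiseless least squares appears in \cite{DD2}. Schliserman and Koren \cite{SK} obtain near-optimal rates for smooth interpolation problems. These are the closest earlier results. They treat gradient steps, whose iteration matrices in the linear case are symmetric. The ALS iteration matrix is not symmetric, and \eqref{eq:main} shows that the $\mathcal{O}(1/k)$ conclusion fails for it uniformly in $p$. Our Theorem~\ref{thm:general} contains the symmetric linear case, with a worse constant, and quantifies the cost of asymmetry.

Last-iterate bounds for stochastic fixed-point iterations \cite{CCP,TCS} allow nonsymmetric maps. They control the fixed-point residual of the mean map, whose square is here at most $2f$ and can be much smaller. We know of no earlier last-iterate bound in terms of the rank of the asymmetry.

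\paragraph{Borrowed Techniques.}
We use the second-moment matrix recursion of \cite{DD1}. The trace estimate in Lemma~\ref{lem:rec} is the dimension bound for distinguishing quantum states, as in Nayak \cite{Nayak}. Lemma~\ref{lem:rank} obtains a low-rank approximation from a displacement equation, in the spirit of \cite{BT}. The perturbation estimate in Lemma~\ref{lem:comb} is a discrete form of Kato's smooth perturbation argument \cite{Kato}. All of these steps are proved below.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the Loewner order. The relation $\asymp$ means equality up to positive absolute constants.

\begin{definition}
\label{def:R}
Let $s=(s_1,s_2,\dots)$ be a nonincreasing, nonnegative sequence with finitely many nonzero terms. Its \textit{effective rank} at horizon $k$ is
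\begin{align*}
R_k(s):=\min\Big\{\sqrt k,\ \min_{j\ge0}\,(j+k\,s_{j+1})\Big\}.
\end{align*}
\end{definition}
Thus $R_k(s)$ is nondecreasing in $k$ and never exceeds the number of nonzero terms of $s$.

\paragraph{Contributions.}
For a fixed penalty and i.i.d.\ sketches, we prove the following. Here $\sigma$ lists the singular values of the mean primal--dual coupling and $\omega$ is the dual spectral constant (Definition~\ref{def:coupling}).
\begin{itemize}
\item The expected loss of the last ALS iterate is $\mathcal{O}\big((1+R_k(\sigma)e^{-c_2\omega k})\V_0/k\big)$ for an absolute constant $c_2>0$ (Theorem~\ref{thm:als}). Without the exponential factor, the bound holds for all i.i.d.\ firmly nonexpansive matrices (Theorem~\ref{thm:general}).
\item For every horizon $k$, every prescribed bound on $\sigma$ and every prescribed lower bound on $\omega$ in $[0,1/4]$, an explicit instance attains this bound up to the two absolute constants (Theorem~\ref{thm:lower}). The instance has $z_0=0$, and only the primal part of the loss is used.
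\item The rate is $\mathcal{O}(1/k)$ for vector sketches, for sign-symmetric sketches, and for Augmented Block Kaczmarz with shuffled blocks (Section~\ref{sec:special}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:method} writes ALS as a product of random matrices. Sections~\ref{sec:conv} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:special} applies them to particular methods, and Section~\ref{sec:concl} concludes. The appendix collects four matrix relations.

\section{The Augmented Lagrangian Iteration}
\label{sec:method}
Fix a symmetric positive definite $G\in\R^{p\times p}$ and a penalty $\rho>0$. Following \cite{ALS}, associate with a sketch $S\in\R^{m\times p}$ the matrices
\begin{align*}
&H=\Big(\frac1\rho G+S^\top AB^{-1}A^\top S\Big)^{-1},\qquad Z=A^\top SHS^\top A,\\
&W=S^\top A\Big(\frac1\rho B+A^\top SG^{-1}S^\top A\Big)^{-1}A^\top S.
\end{align*}
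One step of ALS draws $S$ and sets
\begin{align}
\label{eq:als}
z_{k+1}=H\Big(S^\top(Ax_k-b)+\frac1\rho Gz_k\Big),\qquad x_{k+1}=x_k-B^{-1}A^\top Sz_{k+1}.
\end{align}
The sketched loss and the Lyapunov function are
\begin{align*}
f(x,z,\rho)=\frac12\|x-x^*\|^2_{\E[Z]}+\frac1{2\rho}\|z\|^2_{\E[W]},\qquad
\V(x,z,\rho)=\|x-x^*\|_B^2+\frac1\rho\|z\|_G^2,
\end{align*}
and $\V_0=\V(x_0,z_0,\rho)$.

\begin{assumption}
\label{ass}
The system is consistent, the penalty $\rho$ is fixed, the starting pair $(x_0,z_0)$ is deterministic, and the sketches are independent and identically distributed.
\end{assumption}

\begin{definition}
\label{def:coupling}
The \textit{mean coupling} and the \textit{dual spectral constant} are
\begin{align*}
\Xi:=\rho^{-\frac12}\,G^{\frac12}\,\E[HS^\top A]\,B^{-\frac12}\in\R^{p\times n},\qquad
\omega:=\lambda_{\min}\big(\E[G^{-\frac12}WG^{-\frac12}]\big).
\end{align*}
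We let $r=\Rank(\Xi)\le p$, and $\sigma=(\sigma_1,\sigma_2,\dots)$ lists the singular values of $\Xi$ in nonincreasing order, followed by zeros.
\end{definition}

The constant $\omega$ already enters the definition of $\mu$ in \cite{ALS}. The matrix $\Xi$ plays no role there, because it cancels from the one-step decrease of $\V$.

\begin{lemma}
\label{lem:T}
Let $u_k=\big(B^{\frac12}(x_k-x^*),\ \rho^{-\frac12}G^{\frac12}z_k\big)$ and $Y=\sqrt\rho\,G^{-\frac12}S^\top AB^{-\frac12}$. Then \eqref{eq:als} reads $u_{k+1}=Tu_k$, where
\begin{align}
\label{eq:T}
T=\begin{pmatrix}I&Y^\top\\-Y&I\end{pmatrix}^{-1},\qquad T^\top T=\frac12(T+T^\top).
\end{align}
Moreover, $\E[T]=I-D-\Sigma$ with
\begin{align}
\label{eq:mean}
D=\begin{pmatrix}\E[B^{-\frac12}ZB^{-\frac12}]&0\\0&\E[G^{-\frac12}WG^{-\frac12}]\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&\Xi^\top\\-\Xi&0\end{pmatrix}.
\end{align}
In particular, $\V(x_k,z_k,\rho)=\|u_k\|^2$ and $2f(x_k,z_k,\rho)=\|u_k\|_D^2$.
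\end{lemma}

\begin{proof}
Multiplying the first equation of \eqref{eq:als} by $H^{-1}$ and using the second gives $z_{k+1}=z_k+\rho G^{-1}S^\top(Ax_{k+1}-b)$. Together with the second equation, this says $(I+K)u_{k+1}=u_k$ for the skew-symmetric matrix $K=\big(\begin{smallmatrix}0&Y^\top\\-Y&0\end{smallmatrix}\big)$. Hence
\begin{align*}
T=(I-K)(I-K^2)^{-1}=\begin{pmatrix}(I+Y^\top Y)^{-1}&-Y^\top(I+YY^\top)^{-1}\\(I+YY^\top)^{-1}Y&(I+YY^\top)^{-1}\end{pmatrix}.
\end{align*}
Both $T^\top T$ and the symmetric part of $T$ equal $(I-K^2)^{-1}$. Finally, $H=\rho G^{-\frac12}(I+YY^\top)^{-1}G^{-\frac12}$, and substitution gives
\begin{align*}
&B^{-\frac12}ZB^{-\frac12}=I-(I+Y^\top Y)^{-1},\qquad G^{-\frac12}WG^{-\frac12}=I-(I+YY^\top)^{-1},\\
&\rho^{-\frac12}G^{\frac12}HS^\top AB^{-\frac12}=(I+YY^\top)^{-1}Y.
\end{align*}
These three matrices have norm at most one, so their expectations exist and \eqref{eq:mean} follows.
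\end{proof}

\section{Convergence Theory}
\label{sec:conv}
Most of this section applies to any random real square matrix $T$ that is \textit{firmly nonexpansive}, that is,
\begin{align}
\label{eq:fne}
T^\top T\preceq\frac12(T+T^\top)\quad\text{almost surely.}
\end{align}
Write $\Tb=\E[T]=I-D-\Sigma$ with $D$ symmetric and $\Sigma$ skew-symmetric. The nonzero singular values of $\Sigma$ come in equal pairs. We let $\sigma$ list one from each pair in nonincreasing order, followed by zeros, and abbreviate $R_k=R_k(\sigma)$. For ALS this agrees with Definition~\ref{def:coupling}. Define
\begin{align*}
N_0=D,\qquad N_{k+1}=\E[T^\top N_kT],\qquad\nu_k=\|N_k\|.
\end{align*}
If $u_{k+1}=T_ku_k$ with independent copies $T_k$ of $T$ and deterministic $u_0$, then $\E[\|u_k\|_D^2]=u_0^\top N_ku_0$. Our task is therefore to bound $\nu_k$. We do so through the deterministic trajectories of $\Tb$.

\begin{definition}
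A \textit{mean trajectory} is a sequence $v_t=\Tb^tv_0$ with $\|v_0\|=1$. For an integer $\tau\ge1$, let $d(\tau)$ be the smallest integer such that every mean trajectory admits a linear subspace $\mathcal{U}$ of dimension at most $d(\tau)$ with
\begin{align*}
\sum_{t=0}^{\tau-1}\dist(v_t,\mathcal{U})^2\le\frac\tau8.
\end{align*}
\end{definition}

By part 2 of Lemma~\ref{lem:app} and telescoping, every mean trajectory satisfies
\begin{align}
\label{eq:energy}
\|v_t\|\le1,\qquad\sum_{t\ge0}\|v_{t+1}-v_t\|^2\le\sum_{t\ge0}\|v_t\|_D^2\le1.
\end{align}
The next lemma is the main step. If $v_0$ produces a large loss at time $k$, then each $v_t$ must produce a large loss at time $k-t$. Since the matrices $N_j$ sum to at most $I$, this cannot happen for many $t$ within a subspace of small dimension.

\begin{lemma}
\label{lem:rec}
If \eqref{eq:fne} holds, then for all integers $1\le\tau\le k$,
\begin{align*}
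\nu_k\le\frac{2d(\tau)}{\tau}+\frac34\,\nu_{k-\tau}.
\end{align*}
\end{lemma}

\begin{proof}
Let $(v_t)$ be a mean trajectory and put $\Delta=T-\Tb$. Since $\E[\Delta]=0$, we have $N_{j+1}=\Tb^\top N_j\Tb+\E[\Delta^\top N_j\Delta]$. Parts 3 and 4 of Lemma~\ref{lem:app} give, for $0\le t<\tau$,
\begin{align*}
v_t^\top N_{k-t}v_t\le v_{t+1}^\top N_{k-t-1}v_{t+1}+\frac{\nu_{k-\tau}}2\big(\|v_t\|^2-\|v_{t+1}\|^2\big).
\end{align*}
Telescoping yields $v_0^\top N_kv_0\le v_t^\top N_{k-t}v_t+\nu_{k-\tau}/2$ for each $t<\tau$. Averaging over $t$, we get
\begin{align}
\label{eq:avg}
v_0^\top N_kv_0\le\frac1\tau\sum_{t=0}^{\tau-1}v_t^\top N_{k-t}v_t+\frac{\nu_{k-\tau}}2.
\end{align}
Let $P$ be the orthogonal projector onto a subspace $\mathcal{U}$ as in the definition of $d(\tau)$. Because $N_{k-t}\succeq0$ and $\|v_t\|\le1$,
\begin{align*}
v_t^\top N_{k-t}v_t&\le2\|Pv_t\|^2_{N_{k-t}}+2\|v_t-Pv_t\|^2_{N_{k-t}}\\
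&\le2\Tr(PN_{k-t}P)+2\nu_{k-\tau}\dist(v_t,\mathcal{U})^2.
\end{align*}
Since $\sum_jN_j\preceq I$, the traces add up to at most $\Tr(P)\le d(\tau)$. The sum in \eqref{eq:avg} is thus at most $2d(\tau)+\tau\nu_{k-\tau}/4$. Maximizing over $v_0$ completes the proof.
\end{proof}

We now bound $d(\tau)$. Two of our three bounds use averages over intervals. For a mean trajectory, put $\Omega(h)=\sum_{t\ge0}\|v_{t+h}-v_t\|^2$. Cover $\{0,\dots,\tau-1\}$ by $\lceil\tau/\ell\rceil$ disjoint integer intervals of length $\ell$, and let $\mathcal{U}_\ell$ be the span of the averages of $v_t$ over these intervals. On an interval $\mathcal{I}$, the squared distances to the average add up to $\ell^{-1}\sum_{t<t'}\|v_{t'}-v_t\|^2$, where $t,t'\in\mathcal{I}$. Consequently,
\begin{align}
\label{eq:block}
\dim\mathcal{U}_\ell\le\lceil\tau/\ell\rceil,\qquad
\sum_{t=0}^{\tau-1}\dist(v_t,\mathcal{U}_\ell)^2\le\frac1\ell\sum_{h=0}^{\ell-1}\Omega(h)\le\max_{0\le h<\ell}\Omega(h).
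\end{align}
Also, \eqref{eq:energy} and the triangle inequality give
\begin{align}
\label{eq:step}
\sqrt{\Omega(h+1)}\le\sqrt{\Omega(h)}+1.
\end{align}

\begin{lemma}
\label{lem:rank}
If \eqref{eq:fne} holds, then $d(\tau)\le9+8R_\tau$ for every $\tau\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $\Omega(h)\le h^2$. Taking $\ell=\lceil\sqrt\tau/3\rceil$ in \eqref{eq:block} shows that $d(\tau)\le3\sqrt\tau+1$. It remains to prove that, for every $j\ge0$,
\begin{align}
\label{eq:dj}
d(\tau)\le9+2j+8\tau\sigma_{j+1}.
\end{align}
By a truncated singular value decomposition, $\Sigma=\Sigma_1+\Sigma_2$ with $\Rank(\Sigma_1)\le2j$ and $\|\Sigma_2\|\le\sigma_{j+1}$. Fix a mean trajectory and let $X=[v_0,\dots,v_{\tau-1}]$. Then $\|X\|_F^2\le\tau$ and $\|D^{\frac12}X\|_F^2\le1$ by \eqref{eq:energy}.

Partition $\{0,\dots,\tau-1\}$ into $\lceil\tau/\ell\rceil$ intervals of length at most $\ell$. Let $L$ be the summation matrix, $(Lw)_t=w_0+\dots+w_t$. Suppose that $w\in\R^\tau$ has zero sum on each interval. Then $Lw$ vanishes at the last index of each interval. Its other entries are sums of at most $\ell-1$ entries of $w$ from the same interval, so $\|Lw\|\le(\ell-1)\|w\|$ by the Cauchy--Schwarz inequality. Summation by parts gives
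\begin{align*}
Xw=\sum_{t=0}^{\tau-1}(Lw)_t\,(v_t-v_{t+1})=(D+\Sigma)XLw.
\end{align*}
Let $Q$ be the orthogonal projector onto the space of those $w$ that have zero sum on each interval and also satisfy $\Sigma_1XLw=0$. Then
\begin{align*}
\Rank(I-Q)\le\lceil\tau/\ell\rceil+2j,\qquad\|LQ\|\le\ell-1,\qquad XQ=(D+\Sigma_2)XLQ.
\end{align*}
Taking the Frobenius inner product of the last identity with $XQ$, we obtain
\begin{align*}
\|XQ\|_F^2=\big\langle D^{\frac12}XQ,\,D^{\frac12}XLQ\big\rangle+\big\langle XQ,\,\Sigma_2XLQ\big\rangle\le(\ell-1)(1+\tau\sigma_{j+1}).
\end{align*}
Choose $\ell=\lceil\tau/(8+8\tau\sigma_{j+1})\rceil$, and let $\mathcal{U}$ be the column space of $X(I-Q)$. Then $\sum_{t<\tau}\dist(v_t,\mathcal{U})^2\le\|XQ\|_F^2\le\tau/8$, while $\lceil\tau/\ell\rceil\le9+8\tau\sigma_{j+1}$. This proves \eqref{eq:dj}.
\end{proof}

The third bound uses the block structure of ALS. An oscillation of the mean trajectory has to pass through the multiplier, where it is damped at rate at least $\omega$.

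\begin{lemma}
\label{lem:dual}
Let $T$ be the ALS matrix \eqref{eq:T}. If $\omega\tau\ge256$, then $d(\tau)\le64$.
\end{lemma}

\begin{proof}
Let $J=\diag(I_n,-I_p)$. By \eqref{eq:mean}, $\Tb^\top J=J\Tb$. Hence, along a mean trajectory, $v_t^\top Jv_{t'}=\gamma_{t+t'}$, where $\gamma_j=v_0^\top Jv_j\in[-1,1]$. Let $y_t\in\R^p$ be the second block of $v_t$. Since $\|v_t\|_D^2\ge\omega\|y_t\|^2$, \eqref{eq:energy} gives $\sum_t\|y_t\|^2\le1/\omega$. Using $I=J+2\diag(0,I_p)$, we have, for every integer $i\ge0$,
\begin{align*}
\|v_{t+2i}-v_t\|^2=\big(\gamma_{2t}-\gamma_{2(t+i)}\big)+\big(\gamma_{2(t+2i)}-\gamma_{2(t+i)}\big)+2\|y_{t+2i}-y_t\|^2.
\end{align*}
When we sum over $t=0,\dots,t_1$, each of the two brackets telescopes to at most $2i$ terms of modulus at most one. Letting $t_1\to\infty$ gives $\Omega(h)\le2h+8/\omega$ for even $h$. For odd $h$, \eqref{eq:step} gives $\Omega(h)\le2\Omega(h-1)+2$. So $\Omega(h)\le4h+16/\omega$ for all $h$. With $\ell=\lceil\tau/64\rceil$, the error in \eqref{eq:block} is at most $\tau/16+16/\omega\le\tau/8$, and the dimension is at most $64$.
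\end{proof}

We can now solve the recursion of Lemma~\ref{lem:rec}. The constants have not been optimized.

\begin{theorem}
\label{thm:general}
Let $u_{k+1}=T_ku_k$, where $u_0$ is deterministic and the $T_k$ are independent copies of a matrix satisfying \eqref{eq:fne}. Then, for all $k\ge0$,
\begin{align*}
\E[\|u_k\|_D^2]\le\nu_k\|u_0\|^2\le\frac{1260\,(1+R_k)}{k+1}\,\|u_0\|^2.
\end{align*}
\end{theorem}

\begin{proof}
Fix $k$ and let $\Lambda=140(9+8R_k)\le1260(1+R_k)$. We show by induction that $\nu_i\le\Lambda/(i+1)$ for $0\le i\le k$. If $i+1<40$, this follows from $\nu_i\le1$. Otherwise take $\tau=\lceil(i+1)/10\rceil\le(i+1)/8$. Since $R_\tau\le R_k$, Lemmas~\ref{lem:rec} and~\ref{lem:rank} give
\begin{align*}
\nu_i\le\frac{20(9+8R_k)}{i+1}+\frac34\cdot\frac87\cdot\frac{\Lambda}{i+1}=\frac{\Lambda}{i+1},
\end{align*}
which closes the induction.
\end{proof}

\begin{theorem}
\label{thm:als}
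There are absolute constants $c_1,c_2>0$ such that, under Assumption~\ref{ass}, the ALS iterates satisfy, for all $k\ge1$,
\begin{align}
\E[f(x_k,z_k,\rho)]&\le\frac{630\,(1+R_k)}{k+1}\,\V_0,\label{eq:up1}\\
\E[f(x_k,z_k,\rho)]&\le\frac{c_1\,(1+R_ke^{-c_2\omega k})}{k}\,\V_0.\label{eq:up2}
\end{align}
Here $R_k=R_k(\sigma)\le\min\{r,\sqrt k\}\le\min\{p,\sqrt k\}$.
\end{theorem}

\begin{proof}
The bound \eqref{eq:up1} follows from Lemma~\ref{lem:T} and Theorem~\ref{thm:general}. It implies \eqref{eq:up2} when $\omega=0$. For $0<\omega\le1$, set
\begin{align*}
\tau_*=\Big\lceil\frac{256}\omega\Big\rceil\le\frac{257}\omega,\qquad j_*=\Big\lfloor\frac k{4\tau_*}\Big\rfloor,\qquad
\tau_j=\tau_*+\Big\lfloor\frac k{32}\Big(\frac78\Big)^j\Big\rfloor\quad(0\le j<j_*).
\end{align*}
Then $\sum_j\tau_j\le k/2$ and $\tau_j\ge(7/8)^jk/32$. Lemma~\ref{lem:dual} gives $d(\tau_j)\le64$. Apply Lemma~\ref{lem:rec} successively with $\tau_0,\dots,\tau_{j_*-1}$. By the monotonicity of $\nu$ and Theorem~\ref{thm:general},
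\begin{align*}
\nu_k\le\sum_{j<j_*}\Big(\frac34\Big)^j\frac{128}{\tau_j}+\Big(\frac34\Big)^{j_*}\nu_{\lceil k/2\rceil}
\le\frac{4096}k\sum_{j\ge0}\Big(\frac67\Big)^j+\Big(\frac34\Big)^{j_*}\frac{2520(1+R_k)}k.
\end{align*}
Since $j_*\ge\omega k/1028-1$, we have $(3/4)^{j_*}\le\frac43e^{-\omega k/3600}$. This proves \eqref{eq:up2}.
\end{proof}

The theorem also replaces the prefactor $\eta/2$ in the linear rate of \eqref{eq:known} by one that vanishes with $\mu$.

\begin{corollary}
Under Assumption~\ref{ass}, suppose that $\E[\V(x_j,z_j,\rho)]\le(1-\mu)^j\V_0$ for all $j$, with $0<\mu\le1/2$. Then, for $k\ge1/\mu$,
\begin{align*}
\E[f(x_k,z_k,\rho)]\le2520\,\big(\mu+\min\{r\mu,\sqrt\mu\}\big)\,(1-\mu)^k\,\V_0.
\end{align*}
\end{corollary}

\begin{proof}
Let $j=\lfloor1/\mu\rfloor$. Condition on the iterate at time $k-j$ and apply \eqref{eq:up1} to the last $j$ steps. Then use $1/(j+1)\le\mu$, $R_j\le\min\{r,\mu^{-1/2}\}$ and $(1-\mu)^{-j}\le4$.
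\end{proof}

\begin{remark}
The fixed penalty cannot be replaced by the schedule $\rho_j=c^j\rho_0$, $c>1$, of \cite{ALS}. Take $m=n=p=1$, $B=G=S=1$, $b=z_0=0$ and $x_0=1$. Given $k$, choose $A$ with $\sqrt{\rho_k}A=(\sqrt c-1)/2$. Neither a step nor an increase of the penalty increases $\V$, so $|x_{j+1}-x_j|=A|z_{j+1}|\le\sqrt{\rho_j}A$. Summing over $j<k$ gives $x_k\ge1/2$. Hence $f(x_k,z_k,\rho_k)\ge\rho_kA^2/(8+8\rho_kA^2)$, a positive number that depends only on $c$.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}
All examples in this section are instances of Augmented Block Kaczmarz of the following kind. The matrix $A$ is a stack of blocks of equal height, and $S^\top A$ is one of them, chosen uniformly. We take $B=I$, $G=I$, $\rho=1$, $b=0$, $z_0=0$ and $\|x_0\|=1$. The matrices $\E[Z]$ and $\E[W]$ are positive definite, so $x^*=0$ and $\V_0=1$. We call this a \textit{block instance}. The matrix $Y$ of Lemma~\ref{lem:T} is then the sampled block. Any other penalty is obtained by rescaling $A$.

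\begin{lemma}
\label{lem:base}
For every $k\ge1$ there is a block instance with sketch size one, $\Xi=0$, $\omega\ge1/4$ and $\E[\|x_k\|^2_{\E[Z]}]\ge1/(8k)$.
\end{lemma}

\begin{proof}
Take the four rows $\pm(y,0)$ and $\pm(0,1)$, where $y^2/(1+y^2)=1/(2k)$, and let $x_0=(1,0)^\top$. Then $\Xi=0$, $\E[Z]=\diag(\frac1{4k},\frac14)$ and $\E[W]=\frac1{4k}+\frac14$. By \eqref{eq:mean}, the first entry of $\E[x_k]$ is $(1-\frac1{4k})^k\ge\frac34$. Jensen's inequality gives $\E[\|x_k\|^2_{\E[Z]}]\ge9/(64k)$.
\end{proof}

The main example consists of $q$ primal--dual pairs that rotate at equally spaced frequencies. The loss is sensitive mainly to their sum. The pairs cancel one another for most of the run, which preserves the error, and they return to a common phase at time $k$.

\begin{lemma}
\label{lem:comb}
Let $q,k$ be integers with $1\le q\le\sqrt k/20$, and let $1/k\le\beta\le1/4$. There is a block instance with three blocks of size $q\times q$ such that $\|\Xi\|\le2\pi q/k$, $\omega\ge\beta$ and
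\begin{align*}
\E[\|x_k\|^2_{\E[Z]}]\ge\frac{q}{32k}\,e^{-3\beta k}.
\end{align*}
\end{lemma}

\begin{proof}
Define
\begin{align*}
\Theta=\frac{2\pi}k\diag(1,\dots,q),\quad\theta=\frac{2\pi q}k,\quad g=\frac{(1,\dots,1)^\top}{\sqrt q},\quad\delta=\frac q{8k},\quad a=1-\beta,
\end{align*}
and let $M=e^{\ii\Theta}-\delta gg^\top$. The hypotheses give $k\ge400$, $k\theta^2\le1/10$ and $\delta\le1/3200$.

\emph{Step 1: blocks with mean iteration $aM$.}
Identify $(x,z)\in\R^{2q}$ with $x+\ii z\in\mathbb{C}^q$. For a symmetric block $Y$, the matrix $T$ in \eqref{eq:T} acts as $(I-\ii Y)^{-1}$. Since $6\theta<1$, we may define the diagonal matrices $\Phi=\frac12\arcsin(6a\sin\Theta)$ and $Y_0=\tan\Phi$. The diagonal entries of $\Phi$ lie in $(0,\pi/4)$, and
\begin{align*}
(I-\ii Y_0)^{-1}=I-\sin^2\Phi+3\ii a\sin\Theta,\qquad
\sin^2\Phi\preceq\tfrac12\sin^2(2\Phi)\preceq18\theta^2I\preceq3\beta I.
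\end{align*}
The matrix $D_0=I-a\cos\Theta+a\delta gg^\top$ satisfies
\begin{align}
\label{eq:D0}
\beta I+a\delta gg^\top\preceq D_0\preceq\Big(\beta+\frac{\theta^2}2+\delta\Big)I\preceq\frac13I.
\end{align}
Therefore $D_1=\frac12(3D_0-\sin^2\Phi)$ satisfies $0\preceq D_1\preceq\frac12I$. Let $Y_1=\big(D_1(I-D_1)^{-1}\big)^{1/2}$, so that $(I+Y_1^2)^{-1}=I-D_1$. The three blocks are $Y_0$, $Y_1$ and $-Y_1$, and we start from $x_0=g$. The mean iteration is
\begin{align*}
\frac13\Big[(I-\ii Y_0)^{-1}+2(I+Y_1^2)^{-1}\Big]=I-D_0+\ii a\sin\Theta=aM.
\end{align*}
Comparison with \eqref{eq:mean} shows that $\E[Z]=\E[W]=D_0$ and $\Xi=a\sin\Theta$. Thus $\omega\ge\beta$ and $\|\Xi\|\le\theta$. Moreover, $\E[x_k]=a^k\operatorname{Re}(M^kg)$.

\emph{Step 2: the return at time $k$.}
Put $\xi_t=M^tg$, $\alpha_t=g^\top\xi_t$ and $\kappa_t=g^\top e^{\ii t\Theta}g$. Orthogonality of the characters of $\mathbb{Z}/k\mathbb{Z}$ gives $\sum_{t<k}|\kappa_t|^2=k/q$, and clearly $\kappa_k=1$. Since $|g^\top e^{\ii\Theta}\xi_t-\alpha_t|\le\theta\|\xi_t\|$ and $\delta\le1/2$,
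\begin{align*}
\|\xi_{t+1}\|^2&\le\|\xi_t\|^2-2\delta|\alpha_t|^2+2\delta\theta|\alpha_t|\,\|\xi_t\|+\delta^2|\alpha_t|^2\\
&\le(1+\theta^2)\|\xi_t\|^2-(2\delta-2\delta^2)|\alpha_t|^2\le(1+\theta^2)\|\xi_t\|^2-\delta|\alpha_t|^2.
\end{align*}
Iterating gives $\delta\sum_{t<k}|\alpha_t|^2\le(1+\theta^2)^k\le2$. On the other hand, unrolling $\xi_{t+1}=e^{\ii\Theta}\xi_t-\delta\alpha_tg$ gives $\alpha_k=\kappa_k-\delta\sum_{t<k}\kappa_{k-1-t}\alpha_t$. By the Cauchy--Schwarz inequality,
\begin{align*}
|\alpha_k-1|\le\delta\sqrt{\frac kq}\sqrt{\frac2\delta}=\frac12.
\end{align*}

\emph{Step 3: the loss.}
By \eqref{eq:D0} and Jensen's inequality,
\begin{align*}
\E[\|x_k\|^2_{\E[Z]}]\ge a\delta\big(g^\top\E[x_k]\big)^2=a^{2k+1}\delta\,(\operatorname{Re}\alpha_k)^2\ge\frac{q}{32k}\,a^{2k+1}.
\end{align*}
Finally, $\ln a\ge-4\beta/3$ and $k\ge4$ imply $a^{2k+1}\ge e^{-3\beta k}$.
\end{proof}

\begin{theorem}
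\label{thm:lower}
There is an absolute constant $c_3>0$ with the following property. Let $p,k\ge1$ and $\omega_0\in[0,1/4]$, and let $s_1\ge\dots\ge s_p\ge0$, with $s_j=0$ for $j>p$. Then there is a block instance with sketch size $p$ and at most eight blocks such that $\sigma_j\le s_j$ for all $j$, $\omega\ge\omega_0$, and
\begin{align*}
2\,\E[f(x_k,z_k,\rho)]\ \ge\ \E[\|x_k-x^*\|^2_{\E[Z]}]\ \ge\ \frac{c_3\,(1+R_k(s)e^{-3\omega_0k})}{k}\,\V_0.
\end{align*}
\end{theorem}

\begin{proof}
A block instance with sketch size $q<p$ can be padded to size $p$. Replace each block $Y$ by the two blocks $\diag(Y,\pm I_{p-q})$ and start the new coordinates at zero. The new coordinates stay at zero, and the law of the old ones is unchanged. The matrices $\E[Z]$ and $\E[W]$ gain a diagonal block $\frac12I$, and $\Xi$ gains a zero block.

The padded instance of Lemma~\ref{lem:base} is thus admissible and has primal loss at least $1/(8k)$. This proves the theorem when $R:=R_k(s)<20$. If $R\ge20$, let $q=\lfloor R/20\rfloor\ge R/40$. Then $q\le p$ and $q\le\sqrt k/20$. Definition~\ref{def:R} gives $q-1+ks_q\ge R\ge20q$, so $s_q\ge2\pi q/k$. The padded instance of Lemma~\ref{lem:comb} with $\beta=\max\{\omega_0,1/k\}$ has $\Rank(\Xi)\le q$ and $\|\Xi\|\le s_q$, so it is admissible too. Its primal loss is at least $e^{-3}Re^{-3\omega_0k}/(1280k)$. The larger of the two losses is at least their average, which proves the claim.
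\end{proof}

Every instance with $\sigma_j\le s_j$ and $\omega\ge\omega_0$ has $R_k(\sigma)e^{-c_2\omega k}\le R_k(s)e^{-c_2\omega_0k}$. Theorems~\ref{thm:als} and~\ref{thm:lower} therefore match on each such class, up to the absolute constants in front and in the exponent.

\begin{corollary}
\label{cor:law}
Let $p,k\ge1$ and $0\le r_0\le p$ be integers. Over all instances with sketch size $p$, $\Rank(\Xi)\le r_0$ and $\V_0>0$ that satisfy Assumption~\ref{ass},
\begin{align*}
\sup\ \frac{\E[f(x_k,z_k,\rho)]}{\V_0}\ \asymp\ \frac{1+\min\{r_0,\sqrt k\}}k.
\end{align*}
In particular, the case $r_0=p$ gives \eqref{eq:main}.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:up1}. For the lower bound, apply Theorem~\ref{thm:lower} with $\omega_0=0$, $s_j=1$ for $j\le r_0$ and $s_j=0$ otherwise. Then $R_k(s)=\min\{r_0,\sqrt k\}$.
\end{proof}

\section{Special Cases}
\label{sec:special}
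We now specialize the results to methods proposed in \cite{ALS}, always under Assumption~\ref{ass}.

\paragraph{Augmented Kaczmarz and Other Vector Sketches.}
If $p=1$, then \eqref{eq:up1} gives $\E[f(x_k,z_k,\rho)]\le1260\,\V_0/(k+1)$ for every penalty. This covers the augmented Kaczmarz, stochastic descent, spectral descent and coordinate descent methods. For example, let $B=I$ and $G=1$, and sample the row $a_i^\top$ with probability proportional to $1+\rho\|a_i\|^2$. Then $\E[Z]=\rho A^\top A/(m+\rho\|A\|_F^2)$, and with $z_0=0$ we obtain
\begin{align*}
\E[\|Ax_k-b\|^2]\le\frac{2520}{k+1}\Big(\|A\|_F^2+\frac m\rho\Big)\|x_0-x^*\|^2.
\end{align*}

\paragraph{Gaussian and Sign-Symmetric Sketches.}
Replacing $S$ by $-S$ preserves $H$, $Z$ and $W$ and negates $HS^\top A$. If $S$ and $-S$ have the same law, then $\Xi=0$ and the rate is $\mathcal{O}(1/k)$ for every $p$. Any sketch can be given this property by multiplying it by a fresh random sign. This changes neither the function $f$ nor the guarantees \eqref{eq:known}.

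\paragraph{Augmented Block Kaczmarz.}
Let $B=I$ and $G=I$, and let $S$ select a block of $p$ rows. If the rows of each block are kept in a fixed order, the worst-case order of $\E[\|x_k-x^*\|^2_{\E[Z]}]/\V_0$ is $\min\{p,\sqrt k\}/k$, by Theorems~\ref{thm:als} and~\ref{thm:lower}. Now shuffle the sampled block, that is, replace $S$ by $S\Pi$ for a fresh uniform permutation matrix $\Pi$. Then $Z$ is unchanged, while $\Xi$ becomes $\E[\Pi^\top]\Xi$, which has rank at most one. Hence
\begin{align*}
\E[\|x_k-x^*\|^2_{\E[Z]}]\le\frac{2520}{k+1}\,\V_0
\end{align*}
for every block size. The order of the rows within a block has no effect on SP, yet it changes the worst case of ALS by a factor of order $\min\{p,\sqrt k\}$.

\paragraph{Large Penalties.}
If $\omega>0$, then $\sqrt k\,e^{-c_2\omega k}=\mathcal{O}(\omega^{-1/2})$, so \eqref{eq:up2} gives the rate $\mathcal{O}(\omega^{-1/2}/k)$ for every sketch size. In particular, if $\rho S^\top AB^{-1}A^\top S\succeq G$ almost surely, then $YY^\top\succeq I$ and $\omega\ge1/2$. The rate is then $\mathcal{O}(1/k)$ without shuffling.

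\section{Conclusion}
\label{sec:concl}
For a fixed penalty and i.i.d.\ sketches, the $\mathcal{O}(1/k)$ guarantee for the Ces\`aro average of ALS carries over to the last iterate at a worst-case cost of exact order $\min\{p,\sqrt k\}$. The cost comes from oscillations of the mean trajectory between the primal variable and the reused multiplier. It is bounded when the mean coupling has bounded rank, and it fades exponentially on the time scale $1/\omega$.

\paragraph{Extension.}
Our upper and lower constants are far apart, and we have not determined the best ones. The greedy and capped rules of \cite{ALS} are not covered, since their sketch distribution depends on the current iterate and the matrices $N_k$ no longer describe the loss.

\appendix
\section{Appendix}

\begin{lemma}
\label{lem:app}
Let $T$ satisfy \eqref{eq:fne}. With the notation of Section~\ref{sec:conv} and $\Delta=T-\Tb$:
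\begin{enumerate}
\item $\E[T^\top T]\preceq I-D$ and $\E[(I-T)^\top(I-T)]\preceq D$. In particular, $0\preceq D\preceq I$.
\item $\Tb^\top\Tb\preceq I-D$ and $(I-\Tb)^\top(I-\Tb)\preceq D$.
\item $\E[\Delta^\top\Delta]\preceq\frac12(I-\Tb^\top\Tb)$.
\item $N_k\succeq0$, $\sum_{k\ge0}N_k\preceq I$ and $1\ge\nu_0\ge\nu_1\ge\cdots$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking expectations in \eqref{eq:fne} gives $\E[T^\top T]\preceq I-D$. Hence $\E[(I-T)^\top(I-T)]=2D-I+\E[T^\top T]\preceq D$. Part 2 follows from part 1 by Jensen's inequality. For part 3,
\begin{align*}
\E[\Delta^\top\Delta]\preceq I-D-\Tb^\top\Tb=\frac12(I-\Tb^\top\Tb)-\frac12(I-\Tb)^\top(I-\Tb).
\end{align*}
For part 4, the linear map $\mathcal{T}(N)=\E[T^\top NT]$ preserves the Loewner order, and $0\preceq D\preceq I-\mathcal{T}(I)$. Thus $0\preceq N_k\preceq\mathcal{T}^k(I)-\mathcal{T}^{k+1}(I)$, and the sum telescopes to at most $I$. Finally, $N_{k+1}\preceq\nu_k\mathcal{T}(I)\preceq\nu_kI$.
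\end{proof}

\begin{thebibliography}{99}
\bibitem{GR} R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36:1660--1690, 2015.
\bibitem{ALS} M.~S. Morshed. ALS: Augmented Lagrangian sketching methods for linear systems. arXiv:2208.06152, 2022.
\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}. Stochastic reformulations of linear systems: algorithms and convergence theory. \emph{SIAM J. Matrix Anal. Appl.}, 41:487--524, 2020.
\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{RAK} M.~S. Morshed. Penalty \& augmented Kaczmarz methods for linear systems \& linear feasibility problems. arXiv:2205.08085, 2022.
\bibitem{Rock} R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1:97--116, 1976.
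\bibitem{Evron} I.~Evron, R.~Levinstein, M.~Schliserman, U.~Sherman, T.~Koren, D.~Soudry, and N.~Srebro. From continual learning to SGD and back: better rates for continual linear models. arXiv:2504.04579, 2025.
\bibitem{Attia} A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
\bibitem{DD1} M.~Derezi\'nski and X.~Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.
\bibitem{DD2} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem{SK} M.~Schliserman and T.~Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
\bibitem{CCP} D.~Cortild, C.~Cartis, and J.~Peypouquet. Stochastic Krasnoselskii--Mann iterations: convergence without uniformly bounded variance. arXiv:2604.22581, 2026.
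\bibitem{TCS} R.~Tamizholi, S.~Chandak, and R.~Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.
\bibitem{Nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{Proc. 40th IEEE FOCS}, 1999.
\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
\bibitem{Kato} T.~Kato. Wave operators and similarity for some non-selfadjoint operators. \emph{Math. Ann.}, 162:258--279, 1966.
\end{thebibliography}

\end{document}
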